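# Lower and upper bounds for LP-based tree sampling in the generalized traveling salesman path problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun, Gutin, Li, Shi and Zhang approximate the metric generalized traveling salesman path problem within $\frac{1+\sqrt5}{2}$. Their algorithm decomposes an optimal LP solution into spanning trees in an arbitrary way, samples a tree, corrects its parities and shortcuts. Without required edges, it is the sampling form of the best-of-many Christofides algorithm, whose ratio was known to lie between $3/2$ and $8/5$. We improve both bounds.

First, we construct instances with a unique LP optimum and a decomposition for which every possible output costs at least $14/9-\varepsilon$ times the optimum. Second, if the algorithm is started from an arbitrary feasible LP solution $x$, every output can cost $11/7-\varepsilon$ times the cost of $x$. Third, for every feasible $x$ and every decomposition, the expected cost is at most $1.592$ times the cost of $x$. Under a structural condition on the narrow cuts, the best bound for the tree plus its parity correction is exactly $11/7$.

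*Keywords:* TSP, Generalized traveling salesman path problem, Best-of-many Christofides, Lower bound, LP rounding

## 1. Introduction

The algorithm of Christofides and Serdyukov [2] for the metric traveling salesman problem (TSP) adds a cheapest parity correction to a minimum spanning tree. Its ratio $3/2$ was first beaten by Karlin, Klein and Oveis Gharan [8], who sample the tree from an LP solution. Lower bounds for such sampling algorithms include an example of Schalekamp and van Zuylen (see [4]) and the bound of Jin, Klein and Williamson [7] for maximum entropy trees. Both concern closed tours.

For paths with prescribed ends, Hoogeveen [6] obtained the ratio $5/3$. An, Kleinberg and Shmoys [1] achieved $\frac{1+\sqrt5}{2}$ by trying all trees in a convex decomposition of the LP optimum. Sebő [12] proved that this *best-of-many Christofides* algorithm has ratio at most $8/5$.

All later improvements changed the algorithm. Vygen [16] and Gottschalk and Vygen [5] rebuilt the decomposition, obtaining $1.599$ and $1.566$. Sebő and van Zuylen [13] deleted tree edges, and Li [9] recently used deletion to prove that the integrality gap is $3/2$. Dynamic programming gives the ratio $3/2$ [17], and slightly less in combination with [8] (see [15]).

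The ratio of the original algorithm has remained open. Vygen [16] gave a wall-like LP solution with four trees on which Sebő's method of analysis cannot be improved. He noted that he could not show $8/5$ to be tight, and that no lower bound above $3/2$ was known. We know of no later published improvement of either bound.

Sun, Gutin, Li, Shi and Zhang [14] returned to this algorithm for the generalized traveling salesman path problem (GTSPP), in which the path must contain given edges. They proved the ratio $\frac{1+\sqrt5}{2}$ and asked for improvements. (For the related rural postman problem, see [10].) We determine, to within $0.037$, how far the guarantee of their algorithm can be lowered:

- Its approximation ratio is at least $14/9\approx1.556$ (Theorem 10). This holds with or without required edges, and also if the best tree of the decomposition is taken.
- An analysis that uses only the feasibility of the LP solution, as those in [1, 12, 14] do, cannot give a factor below $11/7\approx1.571$ (Theorem 11). In particular, the factor $1.566$ of [5] relative to a feasible solution is impossible for arbitrary decompositions.
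- The ratio is at most $1.592$ (Theorem 17), so Sebő's bound is not tight for paths. Under an additional hypothesis on narrow cuts, the exact constant for the tree plus its parity correction is $11/7$ (Theorem 14).

Our lower bounds use a decomposition of our choice, which the algorithm permits. They hold for every choice of minimum parity correction, Euler trail and shortcutting.

Section 2 fixes notation and recalls the algorithm. Section 3 contains the examples, Section 4 the upper bounds, and Section 5 the remaining questions.

## 2. Preliminaries

After the preprocessing in [14], an instance consists of a complete graph $(V,E)$ with a metric $c\ge 0$, terminals $s\neq t$, and a matching $E'$ on the *inner* vertices $V\setminus\{s,t\}$. Let $\mathrm{OPT}$ be the minimum cost of a Hamiltonian $s$-$t$ path containing $E'$. A set $U$ is *separating* if $|U\cap\{s,t\}|=1$. The relaxation is

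$$
\begin{aligned}
\min\ & c(x)\\
\text{s.t. }& x(\delta(U))\ge 1 &&\text{for separating } U,\\
& x(\delta(U))\ge 2 &&\text{for non-separating } U,\ \emptyset\ne U\ne V,\\
& x(\delta(s))=x(\delta(t))=1,\quad x(\delta(v))=2 &&\text{for inner } v,\\
& x_e=1\ \ (e\in E'),\qquad x\ge0 .
\end{aligned}\tag{1}
$$

We call the first two families the *cut constraints*. Every feasible $x$ is a convex combination of spanning trees [14, Lemma 5]. In particular, $x\le1$.

**Definition 1.** A *$Q$-join* is an edge set whose set of odd-degree vertices is $Q$. For a spanning tree $T$, let $Q_T=\mathrm{odd}(T)\triangle\{s,t\}$, and let $f(T)$ be the minimum cost of a $Q_T$-join. A cut $\delta(U)$ is a *$Q$-cut* if $|U\cap Q|$ is odd.

Every $Q$-join meets every $Q$-cut. A separating cut is a $Q_T$-cut exactly when it contains an even number of edges of $T$. A non-separating cut is one exactly when this number is odd.

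**Algorithm 1** [14].

1. Compute an optimal solution $x$ of (1), and write it as a convex combination of spanning trees.
2. Sample a tree $T$ according to its coefficient.
3. Add a minimum $Q_T$-join $J$, and take an Euler trail from $s$ to $t$ in the resulting multigraph.
4. Keep one occurrence of each vertex, preserving the edges of $E'$. Output the resulting path $P$.

Step 4 is always possible [14, Lemma 7], and $c(P)\le c(T)+f(T)$. We also consider running the algorithm from a feasible $x$ that is not optimal.

**Lemma 2** ([3]; see [11, Chapter 29]). *Consider a multigraph and a vertex set $Q$ of even size.*

(a) *If $y\ge0$ has value at least $1$ on every $Q$-cut, then $y$ dominates a convex combination of $Q$-joins.*

(b) *If $0\le y\le\frac12$ has value at least $1$ on every cut, then $y$ is a convex combination of $Q$-joins.*

Part (b) follows from the description of the $Q$-join polytope by $0\le y\le 1$ and the inequalities $y(\delta(U)\setminus F)+\sum_{e\in F}(1-y_e)\ge1$, for $F\subseteq\delta(U)$ with $|F|+|U\cap Q|$ odd. When $y\le\frac12$, the left side is at least $y(\delta(U))$.

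**Definition 3.** Four spanning trees are *balanced* if $s$ and $t$ are leaves of each of them and the four degrees of every inner vertex sum to $8$.

**Lemma 4.** *The average $x$ of four balanced trees satisfies the degree and cut constraints of (1). If a set $U$ of inner vertices is connected in all four trees, then $x(\delta(U))=2$.*

*Proof.* The degree constraints are immediate. Each tree has at most $|U|-1$ edges inside $U$, so
$$x(\delta(U))=2|U|-|U\cap\{s,t\}|-2x(E[U])\ge 2-|U\cap\{s,t\}|.$$
Equality holds if $U$ is connected in every tree. If $U$ contains both terminals, use its complement. □

**Lemma 5.** *Let $c$ be the shortest-path metric of a connected graph $H$ with lengths $\ell$. Suppose that weights $y_U\ge0$ satisfy $\sum_{U:e\in\delta(U)}y_U\le\ell(e)$ for every edge $e$ of $H$. Then $c(z)\ge\sum_U y_U\,z(\delta(U))$ for every $z\in\mathbb R^E_{\ge0}$.*

*Proof.* The weighted sum of the cuts satisfies the triangle inequality and is at most $\ell$ on $H$. Hence it is at most $c$ on every pair of vertices. □

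## 3. Construction and analysis

We first construct four trees that are expensive to correct. We then modify the instance so that the LP optimum becomes unique and shortcutting saves nothing.

### 3.1. A family of four trees

Let $n\ge5$ with $n\equiv1\pmod4$, and let $r\in\{0,1\}$. The vertices are arranged in blocks
$$s,\ U_0,\ W_1,\ U_1,\ W_2,\ \dots,\ U_{n-1},\ W_n,\ U_n,\ t .$$
Here $W_i=\{p_i,q_i\}$, $U_0=\{u_0\}$, $U_n=\{u_n\}$, and $U_i=\{u_i,a_i,m_i,b_i\}$ for $1\le i<n$. Put $b_0=u_0$ and $a_n=u_n$. Define the edge sets
$$
\begin{aligned}
R&=\{p_iq_i:1\le i\le n\}\cup\{a_im_i,\ m_ib_i:1\le i<n\},\\
F^-&=\{b_{i-1}q_i:1\le i\le n\}\cup\{u_ib_i:1\le i<n\},\\
F^+&=\{p_ia_i:1\le i\le n\}\cup\{u_ia_i:1\le i<n\},
\end{aligned}
$$
and the three paths
$$
\begin{aligned}
I^0&=(s,u_0,u_1,\dots,u_n,t),\\
I^-&=(s,q_1,p_2,q_3,\dots,p_{n-1},q_n,u_n,t),\\
I^+&=(s,u_0,p_1,q_2,p_3,\dots,q_{n-1},p_n,t).
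\end{aligned}
$$
Our trees are
$$
\begin{aligned}
T_1&=R\cup F^-\cup I^0,& T_2&=R\cup F^+\cup I^0,\\
T_3&=R\cup F^-\cup I^-,& T_4&=R\cup F^+\cup I^+.
\end{aligned}
$$
Let $H$ be their union and $x$ their average. The edges not incident with $s,t,u_0,u_n$ have the following lengths and values.

| Edge | Length $\ell$ | Value $x$ |
|---|---|---|
| $p_iq_i$ | $4$ | $1$ |
| $a_im_i,\ m_ib_i$ | $r$ | $1$ |
| $u_ia_i,\ u_ib_i$ | $r$ | $1/2$ |
| $b_{i-1}q_i,\ p_ia_i$ | $4+r$ | $1/2$ |
| $u_{i-1}u_i$ | $4$ | $1/2$ |
| $p_iq_{i+1},\ q_ip_{i+1}$ | $8$ | $1/4$ |

Among the other edges, $su_0$ and $u_nt$ have length $0$, the edges $u_0u_1$ and $u_{n-1}u_n$ have length $2$, and the rest have length $4$. Let $c$ be the shortest-path metric of $H$, and take $E'=\emptyset$.

The construction has a reflection. It reverses the order of the blocks and exchanges $p$ with $q$ and $a$ with $b$. It preserves lengths and exchanges $T_1$ with $T_2$ and $T_3$ with $T_4$.

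**Lemma 6.** *$T_1,\dots,T_4$ are balanced spanning trees.*

*Proof.* The set $R\cup F^-$ is a forest with components
$$\{s\},\ U_0\cup W_1,\ U_1\cup W_2,\ \dots,\ U_{n-1}\cup W_n,\ \{u_n\},\ \{t\}.\tag{2}$$
Each of $I^0$ and $I^-$ has exactly one vertex in each component. Hence $T_1$ and $T_3$ are spanning trees with leaves $s$ and $t$. By reflection, so are $T_2$ and $T_4$.

The degrees in $(T_1,T_2,T_3,T_4)$ are:

- $(3,2,1,2)$ at $u_0$, and $(3,3,1,1)$ at $u_i$ for $1\le i<n$;
- $(3,1,3,1)$ at $b_i$ and $(2,2,2,2)$ at $m_i$, for $1\le i<n$;
- $(2,1,4,1)$ at $q_i$ for odd $i$, and $(2,1,2,3)$ for even $i$.

The other inner vertices are reflections of these. □

### 3.2. Analysis of the ratio

**Lemma 7.** *We have $c(x)\le(14+4r)n+O(1)$, and*
$$
c(T_j)+f(T_j)\ge
\begin{cases}(20+6r)n-O(1),& j=1,2,\\ (24+6r)n-O(1),& j=3,4.\end{cases}
$$

*Proof.* The first bound follows by summing over the table. By reflection, it remains to treat $T_1$ and $T_3$.

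Let $L_i$ be the union of the blocks before $W_i$, including $s$. Give weight $4$ to $L_i$ and to $\{p_i\}$ for $2\le i<n$. Give weight $r$ to $\{a_i\}$ and to $\{b_i\}$ for $1\le i<n$. The edges of $H$ cross these sets as follows, ignoring sets outside the stated ranges:

- $u_{i-1}u_i$ crosses only $L_i$, and $p_iq_i$ crosses only $\{p_i\}$;
- $b_{i-1}q_i$ crosses $L_i$ and $\{b_{i-1}\}$, while $p_ia_i$ crosses $\{p_i\}$ and $\{a_i\}$;
- $p_iq_{i+1}$ and $q_ip_{i+1}$ each cross $L_{i+1}$ and one set $\{p_k\}$;
- each edge inside $U_i$ crosses one of $\{a_i\}$ and $\{b_i\}$.

The edges at $s,t,u_0,u_n$ cross no weighted set. Thus Lemma 5 applies.

Let $T\in\{T_1,T_3\}$. It has two edges in $\delta(L_i)$, namely $b_{i-1}q_i$ and an edge of its $s$-$t$ path. The degrees of $a_i$ and $b_i$ are $1$ and $3$. The degree of $p_i$ is $1$ in $T_1$, and alternates between $1$ and $3$ in $T_3$.

Every weighted set therefore defines a $Q_T$-cut, and Lemma 5 gives
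$$c(T)+f(T)\ge\sum_U y_U\bigl(|T\cap\delta(U)|+1\bigr).$$
For $T_1$, each index contributes $4\cdot3+4\cdot2+2r+4r=20+6r$. For $T_3$, the average contribution is larger by $4$. □

**Lemma 8.** *Let $r=1$. Then $x$ minimizes $c$ over all nonnegative vectors satisfying the cut constraints, and $\mathrm{OPT}\le18n+O(1)$.*

*Proof.* Give weight $1$ to $U_i$, $\{u_i\}$ and $\{m_i\}$ for $1\le i<n$. Give weight $2$ to $W_i$, $\{p_i\}$ and $\{q_i\}$ for $1\le i\le n$. Every edge $e$ of $H$ crosses sets of total weight exactly $\ell(e)$.

By Lemma 5, any vector satisfying the cut constraints costs at least $2\sum_Uy_U$. Each weighted set is connected in all four trees, so Lemma 4 shows that $x$ attains this bound.

For a Hamiltonian path, start with $s,u_0,p_1,q_1,u_1$. For $i=1,5,\dots,n-4$, continue along
$$
\begin{gathered}
u_i,\,a_i,\,m_i,\,b_i,\,q_{i+1},\,p_{i+1},\,a_{i+1},\,m_{i+1},\,b_{i+1},\,u_{i+1},\\
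u_{i+2},\,b_{i+2},\,m_{i+2},\,a_{i+2},\,p_{i+2},\,q_{i+2},\,p_{i+3},\,q_{i+3},\,p_{i+4},\,q_{i+4},\\
b_{i+3},\,m_{i+3},\,a_{i+3},\,u_{i+3},\,u_{i+4}.
\end{gathered}
$$
Finish at $t$. Each displayed segment has length $72=4\cdot18$. □

The next lemma removes all dependence on tie-breaking. Its second step adapts a cycle gadget of Carr and Vempala [18].

**Lemma 9.** *Let $T_1,\dots,T_4$ be balanced trees with average $x$ in an instance $(V,c)$ without required edges, and let $\varepsilon>0$. There are a metric instance $(\hat V,\hat c)$, balanced trees $\hat T_1,\dots,\hat T_4$ with average $\hat x$, and a perfect matching $M$ of the inner vertices contained in all four trees, such that the following hold both for $E'=\emptyset$ and for $E'=M$.*

(a) *Every path that Algorithm 1 can produce from $\hat T_j$ costs at least $c(T_j)+f(T_j)$.*

(b) *$\hat c(\hat x)\le c(x)+\varepsilon$, and the new optimum is at most $\mathrm{OPT}+\varepsilon$.*

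(c) *If $x$ minimizes $c$ over the nonnegative vectors satisfying the cut constraints, then $\hat x$ is the unique optimum of (1).*

*Proof. Step 1: copies.* Add five copies of every inner vertex $v$, at distance $0$ from $v$. The degree of $v$ in $T_j$ is at most $5$. Insert its five copies into the edges of $T_j$ at $v$, next to $v$, with at least one copy on each edge.

The resulting trees $S_1,\dots,S_4$ are balanced and have the same costs and wrong-degree sets as before. Every copy has degree $2$ in every tree.

*Step 2: clusters.* The disjoint union of the edge sets $S_j$ is a connected multigraph, with degree $8$ at inner vertices and degree $4$ at the terminals. Fix a closed Euler tour of it. At each vertex, the tour pairs up the incident edge ends.

Replace each vertex $v$ by a cluster $K_v$ with one vertex for each edge end, and join paired ends by a *link*.

- For inner $v$, add four edges to $M$ so that they form an $8$-cycle with the four links.
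- For a terminal $v$, add two more vertices joined by a third link, and add three edges to $M$ to obtain a $6$-cycle. Add the new terminal to $K_v$, adjacent to both ends of the third link.

The tree $\hat T_j$ consists of the edges inherited from $S_j$, the matching $M$, all links but one in each cluster, and one edge at each new terminal. Over the four trees, omit each link between paired ends once, omit each third link twice, and use each edge at a terminal twice.

Then $\hat x$ equals $1$ on $M$, $\frac14$ on inherited edges, $\frac34$ on links between paired ends, and $\frac12$ on the two terminal triangles. The trees are balanced.

*Step 3: costs.* Extend $c$ by giving each new vertex the location of the original vertex it came from. Put
$$\hat c=c+\varepsilon_1d_1+\varepsilon_2d_2 .$$
Here $d_1$ is $0$ inside clusters and $1$ between clusters. The metric $d_2$ is $2$ on $M$, $3$ on the other edges of the support of $\hat x$, and $4$ elsewhere. Choose $\varepsilon_1>0$ sufficiently small, and then $\varepsilon_2>0$ sufficiently small.

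A Hamiltonian path of $V$ lifts at the same $c$-cost, by traversing all edges of $M$ at each location. This proves (b).

*Proof of (c).* Any feasible $x'$ projects to a vector on $V$ that satisfies the cut constraints. Hence $\hat x$ minimizes $c$. It minimizes $d_1$ because every cluster cut is tight. It minimizes $d_2$ because $x'(E)$ is fixed and $x'\le1$.

An optimal $x'$ must therefore minimize all three functions. So it is supported within the support of $\hat x$, equals $1$ on $M$, and is tight on all cluster cuts.

The degree equations at the ends of a link force the two paired inherited edges to have equal values. Following the Euler tour, all inherited edges have the same value. This value is $\frac14$, since $x'(\delta(K_s))=1$. The degree equations now determine the links and the triangles, so $x'=\hat x$.

*Proof of (a).* For small $\varepsilon_2$, a minimum join for $\hat c$ is also minimum for $c+\varepsilon_1d_1$. Edges inside clusters are free for the latter cost. Thus the join edges between clusters form a minimum $Q_{S_j}$-join $J$ on the vertex set of Step 1.

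On that set, $c+\varepsilon_1d_1$ satisfies the strict triangle inequality. Hence $J$ is a perfect matching of $Q_{S_j}$, and it touches no copy and no terminal.

Consequently, every Euler trail visits the cluster of a copy or terminal in one uninterrupted stretch. Any shortcutting visits these clusters in the same order as the trail.

Between two consecutive such clusters, the trail has at most one edge of positive $c$-length. Indeed, all tree neighbors of an original inner vertex are its copies, and $J$ is a matching. The shortcut path therefore has $c$-cost at least $c(S_j)+c(J)\ge c(T_j)+f(T_j)$. Finally, $\hat c\ge c$. □

**Theorem 10.** *For every $\varepsilon>0$ there is an instance whose LP (1) has a unique optimum, and a decomposition of that optimum into four trees, such that every possible output of Algorithm 1 satisfies*
$$c(P)\ge\left(\tfrac{14}{9}-\varepsilon\right)\mathrm{OPT}.$$
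*The set $E'$ may be taken to be empty or to be a perfect matching of the inner vertices.*

*Proof.* Take two copies of $H$, and identify $t$ in the first with $s$ in the second. Combine the trees as
$$(T_1,T_3),\quad(T_2,T_4),\quad(T_3,T_1),\quad(T_4,T_2).$$
These four trees are balanced.

Extend each weighted set of Lemmas 7 and 8 by putting the other copy on the side of the common vertex. This changes neither the edges of the graph that cross it nor whether it is separating. Both proofs therefore apply to the combined instance.

Each combined tree has $c(T)+f(T)\ge(44+12r)n-O(1)$, and their average costs at most $(28+8r)n+O(1)$. For $r=1$, the average is optimal under the cut constraints, and $\mathrm{OPT}\le36n+O(1)$. Apply Lemma 9 and let $n$ grow. The ratio tends to $56/36=14/9$. □

**Theorem 11.** *For every $\varepsilon>0$ there are an instance, a feasible solution $x$ of (1), and a decomposition of $x$ into four trees, such that every output of Algorithm 1 started from $x$ satisfies*
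$$c(P)\ge\left(\tfrac{11}{7}-\varepsilon\right)c(x).$$

*Proof.* Use the same combined trees with $r=0$, and apply Lemma 9(a) and (b). The ratio tends to $44/28=11/7$. □

The solution $x$ in Theorem 11 is not optimal for (1).

## 4. A tighter analysis of Algorithm 1

Fix any feasible $x$ and any decomposition, and let $T$ be the sampled tree. Write $E^+$ for the support of $x$.

The analysis of [12] pays for parity correction with edges of the $s$-$t$ path in $T$. The obstacle, identified in [16], is that one such edge may be needed for two cuts at once. We use a second join as an additional source of payment.

### 4.1. A second join

**Definition 12.** Fix $0<\theta<1$, and let $\mathcal C$ be the family of cuts $C$ with $1<x(C)<2-\theta$. For $C\in\mathcal C$, put
$$\tau_C=x(C)-1,\qquad w_C=\min\{c_e:e\in C\cap E^+\}.$$
The cut $C$ is *lonely* if $|T\cap C|=1$, and *even* if $|T\cap C|$ is even. Let $\mathcal L(T)$ be the set of lonely cuts in $\mathcal C$.

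The cuts of $\mathcal C$ are separating, and their sides containing $s$ form a chain [1]. Hence the cuts containing a given edge are consecutive in this chain. Since $|T\cap C|\ge1$ and $\mathbb E|T\cap C|=1+\tau_C$,
$$\Pr[C\text{ is even}]\le\tau_C,\qquad \lambda_C:=\Pr[C\text{ is lonely}]\ge1-\tau_C.\tag{3}$$

For each $T$, let $v$ be a cheapest nonnegative vector on $E^+$ with $v(C)\ge1-\theta-\tau_C$ for all even $C\in\mathcal C$. Fix an optimal dual solution $z=z^T\ge0$, extended by zero to the other cuts of $\mathcal C$. LP duality gives
$$\sum_{C\ni e}z_C\le c_e\quad(e\in E^+),\qquad c(v)=\sum_C(1-\theta-\tau_C)z_C.\tag{4}$$
In particular, $z_C\le w_C$. Call $C$ *active* if $z_C>0$. By complementary slackness, every active cut satisfies $x(C)+v(C)=2-\theta$.

**Lemma 13.** *There is an $\mathrm{odd}(T)$-join $J'\subseteq E^+$ that meets no active cut and satisfies*
$$(2-\theta)f(T)+\theta\,c(J')\le c(x)+\sum_C(1-\theta-\tau_C)z_C.\tag{5}$$

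*Proof.* Add to $E^+$ a new edge $e_0$ between $s$ and $t$, of cost $0$. Put
$$y=\tfrac12\bigl(x+v+\theta\chi^{e_0}\bigr).$$
Every $Q_T$-cut has $y$-value at least $1$. Here we use that a cut of $x$-value $1$ is never even. By Lemma 2(a), $y$ dominates a convex combination of $Q_T$-joins.

Let $\pi\le\theta/2$ be the total weight of the joins containing $e_0$. Each of the other joins costs at least $f(T)$. Removing $e_0$ from a join that contains it leaves an $\mathrm{odd}(T)$-join.

Suppose that there is an active cut. Each active cut, together with $e_0$, is a $Q_T$-cut of $y$-value exactly $1$. Thus every join in the combination meets it exactly once, and the domination is an equality on its edges. It follows that $\pi=\theta/2$, and that a join containing $e_0$ has no other edge in any active cut. Take the cheapest such join and remove $e_0$. Comparing costs with $y$ proves (5).

If there is no active cut, let $J'$ be a cheapest $\mathrm{odd}(T)$-join in $E^+$. Then
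$$(1-\pi)f(T)+\pi\,c(J')\le c(y).$$
If $c(J')\le f(T)$, we may increase $\pi$ to $\theta/2$, which gives (5). Otherwise, apply Lemma 2(b) to $\frac12(x+\chi^{e_0})$. This gives $f(T)+c(J')\le c(x)$. Since $f(T)<c(J')$ and $\theta<1$, inequality (5) follows again. □

Every lonely cut is an $\mathrm{odd}(T)$-cut, so $J'$ meets it. If it does so with distinct edges, we obtain a sharp bound.

**Theorem 14.** *Suppose that no edge of $E^+$ lies in two cuts that have $x$-values in $(1,\frac74)$ and are lonely for the same tree of the decomposition. Then*
$$\mathbb E[c(T)+f(T)]\le\tfrac{11}{7}\,c(x).$$
*Under this hypothesis, the constant $11/7$ is best possible.*

*Proof.* Take $\theta=\frac14$. The hypothesis gives $c(J')\ge\sum_{C\in\mathcal L(T)}w_C$. By (3) and (5),
$$
\begin{aligned}
\tfrac74\,\mathbb E f(T)&\le c(x)+\sum_Cw_C\Bigl(\tau_C\bigl(\tfrac34-\tau_C\bigr)-\tfrac14(1-\tau_C)\Bigr)\\
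&=c(x)-\sum_Cw_C\bigl(\tau_C-\tfrac12\bigr)^2 .
\end{aligned}
$$
Together with $\mathbb E\,c(T)=c(x)$, this proves the bound.

For tightness, use Section 3.1 with $r=0$. The lonely separating cuts of $T_1$ and $T_3$ are the cuts between consecutive components in (2). The only edge of $H$ in two of them is $p_nt$, and one of those two is $\delta(t)$, which has value $1$. The other trees follow by reflection. So the hypothesis holds, and Lemma 7 gives the limiting ratio $22/14$. □

### 4.2. Arbitrary decompositions

Let $I$ be the $s$-$t$ path in $T$. The tree edge in a lonely cut belongs to $I$. Distinct lonely cuts have distinct tree edges, because such a cut separates the two components obtained by deleting its edge. Therefore
$$c(I)\ge\sum_{C\in\mathcal L(T)}w_C,\qquad f(T)\le c(T)-c(I).\tag{6}$$
The second inequality holds because $T\setminus I$ is a $Q_T$-join.

Call a lonely cut *shared* if its tree edge also lies in an active cut. A *gap* is a maximal interval of inactive cuts in the chain $\mathcal C$.

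The tree edge of a shared cut lies in every cut between that cut and an active cut, and none of those intermediate cuts can be lonely. Thus a shared cut is the first or last lonely cut of its gap. If a gap contains two shared cuts $C<D$, call $(C,D)$ a *pair* of $T$. Each gap has at most one pair.

Define
$$\sigma(C,D)=\max\Bigl\{0,\ w_C+w_D-\min_{e\in C\cap D\cap E^+}c_e\Bigr\},$$
where the minimum over the empty set is infinite. By the definition of $w$ and by (4), for every tree $\tilde T$ of the decomposition,
$$\sigma(C,D)\le\min\{w_C,w_D\},\qquad \sigma(C,D)\le(w_C-z^{\tilde T}_C)+(w_D-z^{\tilde T}_D).\tag{7}$$
Let $\Sigma(T)$ be the sum of $\sigma(C,D)$ over the pairs of $T$.

**Lemma 15.**
$$c(I)+c(J')\ge\sum_Cz_C+\sum_{C\in\mathcal L(T)}w_C-\Sigma(T).$$

*Proof.* The path $I$ meets every active cut. By (4), its edges in active cuts cost at least $\sum_Cz_C$. Its remaining edges include a distinct edge, of cost at least $w_C$, for each unshared lonely cut $C$.

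The join $J'$ meets every shared cut and avoids every active cut. Thus no edge of $J'$ meets cuts from two different gaps. In a gap with one shared cut $C$, the join pays at least $w_C$. In a gap with a pair $(C,D)$, it pays at least $w_C+w_D-\sigma(C,D)$. Adding these contributions proves the lemma. □

If two cuts often form a pair, they are often inactive together. Then either they are often active together, or one of them is rarely active. The next lemma uses both alternatives to pay for $\Sigma(T)$.

**Lemma 16.**
$$\mathbb E\,\Sigma(T)\le\sum_C\min\Bigl\{\lambda_Cw_C,\ \ 2\bigl(w_C\max\{\tau_C,\tfrac12\}-\mathbb E z_C\bigr)\Bigr\}.$$

*Proof.* Let $Z_C$ be the event that $C$ is active, and put $\rho_C=\max\{0,\frac12-\Pr Z_C\}$. Give each cut $C$ a left account and a right account. Each account holds a copy of the probability mass of every outcome in $Z_C$, and a reserve of mass $\rho_C$. All masses are divisible.

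Let $\mu(C,D)$ be the probability that $(C,D)$ is a pair. Process all $C<D$ in decreasing order of their distance in the chain. For $(C,D)$, allocate total mass $\mu(C,D)$ using the right account of $C$ and the left account of $D$. Each portion is withdrawn in one of two ways:

1. from the same outcome in $Z_C\cap Z_D$, in both accounts;
2. from the reserve of just one of the two accounts.

We show that this is always possible. Put
$$h=\sum_{D'>D}\mu(C,D')+\sum_{C'<C}\mu(C',D).$$
Earlier withdrawals from the two accounts total at most $h$.

Consider the events counted in $h$, together with the event that $(C,D)$ is a pair. In each of them, $C$ and $D$ are inactive and lie in the same gap. The events are mutually exclusive, since that gap has only one pair. Hence
$$
\begin{aligned}
\Pr[Z_C\cap Z_D]&=\Pr Z_C+\Pr Z_D-1+\Pr[\overline{Z_C}\cap\overline{Z_D}]\\
&\ge\mu(C,D)+h-\rho_C-\rho_D.
\end{aligned}
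$$
The remaining common mass and the two remaining reserves therefore total at least $\mu(C,D)$.

Charge an account of $C$ the price $w_C-z_C^{\tilde T}$ per unit withdrawn from outcome $\tilde T$, and the price $w_C$ per unit withdrawn from its reserve. By (7), the charges cover $\mathbb E\,\Sigma(T)$.

Each account of $C$ is charged at most
$$w_C(\Pr Z_C+\rho_C)-\mathbb E z_C\le w_C\max\{\tau_C,\tfrac12\}-\mathbb E z_C,$$
by (3). Also, the total mass withdrawn from both accounts is at most the probability that $C$ belongs to a pair. This is at most $\lambda_C$, and each price is at most $w_C$. These are the two claimed bounds. □

**Theorem 17.** *For every feasible solution $x$ of (1) and every decomposition of $x$ into spanning trees,*
$$\mathbb E[c(P)]\le\mathbb E[c(T)+f(T)]\le1.592\,c(x).$$

*Proof.* Take $\theta=0.1$ and $\alpha=0.3056$. Add $\alpha$ times the second inequality of (6) to (5). Write
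$$\alpha c(I)+\theta c(J')=(\alpha-\theta)c(I)+\theta\bigl(c(I)+c(J')\bigr),$$
and apply (6) and Lemma 15. We obtain
$$(1.9+\alpha)f(T)\le c(x)+\alpha c(T)+\sum_C(0.8-\tau_C)z_C-\alpha\sum_{C\in\mathcal L(T)}w_C+0.1\,\Sigma(T).$$

We claim that the last three terms have nonpositive total expectation. Cuts with $w_C=0$ contribute nothing. For any other cut, drop the subscript $C$ and put $\zeta=\mathbb E z/w$. By (3), $0\le\zeta\le\tau$ and $\lambda\ge u:=1-\tau$. By Lemma 16, it suffices to prove
$$(0.8-\tau)\zeta+0.1\min\bigl\{\lambda,\ 2\max\{\tau,\tfrac12\}-2\zeta\bigr\}\le\alpha\lambda.\tag{8}$$
We use $au^2+b\ge2\sqrt{ab}\,u$ and the numerical bounds
$$1.4-2\sqrt{0.3}<\alpha,\qquad 1.2-2\sqrt{0.2}<\alpha.$$

*Case $\tau\le0.5$.* Using the second term of the minimum, the left side of (8) is at most
$$(0.6-\tau)\tau+0.1=1.4u-u^2-0.3\le\alpha u.$$

*Case $0.5<\tau\le0.6$.* In the same way, it is at most
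$$(0.8-\tau)\tau=1.2u-u^2-0.2\le\alpha u.$$

*Case $0.6<\tau<0.8$.* Bound the minimum by the convex combination that gives weight $4-5\tau$ to its second term. Then $\zeta$ cancels, and the left side is at most $(0.8-\tau)\tau+\frac12(\tau-0.6)\lambda$. Since $\frac12(\tau-0.6)<\alpha$, it suffices to compare this with $\alpha\lambda$ at $\lambda=u$. There the expression equals
$$1.4u-1.5u^2-0.2\le\alpha u.$$

*Case $\tau\ge0.8$.* The left side is at most $0.1\lambda$.

This proves (8). Since $\mathbb E\,c(T)=c(x)$,
$$\mathbb E f(T)\le\frac{1+\alpha}{1.9+\alpha}\,c(x)\le0.592\,c(x).\qquad\square$$

**Remark 18.** Sebő's bound $8/5$ also covers connected $X$-joins for an arbitrary even set $X$ [12]. His LP has the partition constraints for connectivity, and $x(\delta(U))\ge2$ whenever $|U\cap X|$ is even. In that setting, the bound on the tree plus its join, relative to the LP value, is attained already for $|X|=4$.

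Take the shortest-path metric of $K_{3,3}$, with sides $\{A_1,A_2,h'\}$ and $\{B_1,B_2,h\}$, and let $X=\{A_1,A_2,B_1,B_2\}$. Let $x$ be the average of the trees
$$\{A_1B_1,A_2B_2,A_1h,A_2h,hh'\},\qquad\{A_1B_2,A_2B_1,h'B_1,h'B_2,hh'\}.$$
The multigraph $2x$ is $3$-edge-connected, and its set of odd-degree vertices is $X$. So its cuts with $|U\cap X|$ even have at least four edges. Hence $x$ is feasible, and it is optimal with value $5$.

For each tree, the wrong-degree set contains a whole side of $K_{3,3}$, so its join costs at least $3$. The total is at least $8$. Thus Theorem 17 depends on having only two terminals.

## 5. Conclusion

With arbitrary decompositions, the approximation ratio of Algorithm 1 lies between $14/9$ and $1.592$. The same interval holds for best-of-many Christofides. The best guarantee relative to an arbitrary feasible LP solution lies between $11/7$ and $1.592$.

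We have not determined either constant exactly. Theorem 14 suggests that the second is $11/7$. Proving this would require a better treatment of edges that cross several lonely cuts. Our lower bounds do not address specially chosen decompositions, such as the maximum entropy distribution.

## References

[1] An H-C, Kleinberg R and Shmoys D B. Improving Christofides' algorithm for the s-t path TSP. Journal of the ACM, 62(5): 34, 2015.

[2] Christofides N. Worst-case analysis of a new heuristic for the travelling salesman problem. Technical report, Carnegie Mellon University, 1976. Independently: Serdyukov A I. Upravlyaemye Sistemy, 17: 76-79, 1978.

[3] Edmonds J and Johnson E L. Matching, Euler tours and the Chinese postman. Mathematical Programming, 5: 88-124, 1973.

[4] Genova K and Williamson D P. An experimental evaluation of the best-of-many Christofides' algorithm for the traveling salesman problem. arXiv:1506.07776, 2015.

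[5] Gottschalk C and Vygen J. Better s-t-tours by Gao trees. arXiv:1511.05514, 2015.

[6] Hoogeveen J A. Analysis of Christofides' heuristic: some paths are more difficult than cycles. Operations Research Letters, 10(5): 291-295, 1991.

[7] Jin B, Klein N and Williamson D P. A lower bound for the max entropy algorithm for TSP. arXiv:2311.01950, 2023.

[8] Karlin A R, Klein N and Oveis Gharan S. A (slightly) improved approximation algorithm for metric TSP. In: Proceedings of STOC, pp. 32-45, 2021.

[9] Li H. The integrality gap for Path TSP is 3/2. arXiv:2612.22861, 2026.

[10] Li H, Li J, Li W, Xie R and Yang X. Approximating the rural postman problem below 3/2. arXiv:2608.27607, 2026.

[11] Schrijver A. Combinatorial Optimization: Polyhedra and Efficiency. Springer, 2003.

[12] Sebő A. Eight-fifth approximation for the path TSP. In: Proceedings of IPCO, pp. 362-374, 2013.

[13] Sebő A and van Zuylen A. The salesman's improved paths through forests. Journal of the ACM, 66(4): 28, 2019.

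[14] Sun J, Gutin G, Li P, Shi P and Zhang X. An LP-based approximation algorithm for the generalized traveling salesman path problem. Preliminary version in: Proceedings of COCOA, pp. 641-652, 2021.

[15] Traub V, Vygen J and Zenklusen R. Reducing Path TSP to TSP. In: Proceedings of STOC, 2020.

[16] Vygen J. Reassembling trees for the traveling salesman. SIAM Journal on Discrete Mathematics, 30(2): 875-894, 2016.

[17] Zenklusen R. A 1.5-approximation for path TSP. In: Proceedings of SODA, pp. 1539-1549, 2019.

[18] Carr R and Vempala S. On the Held-Karp relaxation for the asymmetric and symmetric traveling salesman problems. Mathematical Programming, 100(3): 569-587, 2004.
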